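\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\usepackage[utf8]{inputenc}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HT}{\mathrm{ht}}

\title{The Accuracy-Smoothness Frontier Beyond Linear Filters:\\ The Maximal Monotone Predictor Is a Drawdown Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
How accurately can an integrated series be tracked in real time by a trend that turns, on average, at most once every $h$ periods? Wildi's I-SSA answers this question among linear filters. We answer it among all causal predictors. For every random walk with a symmetric unimodal step density, every smooth even convex loss and every $h>2$, an exact optimum is the \emph{drawdown trend}, which trails the running extreme of the data and reverses after a retreat of fixed size. Under squared error it is the only stationary optimum, and the frontier has an explicit formula. For serially dependent I(1) data with long-run variance $\sigma^2$, the least attainable mean squared error is asymptotic to $\sigma^2h/18$. The same rule attains this value without using a model. For the Gaussian random walk we also find the linear frontier in closed form, $\sigma^2(1/\sin(\pi/h)-1)$. On Gaussian I(1) data, the best linear filter is therefore inefficient by the asymptotic factor $18/\pi\approx5.73$. For inflection points of an I(2) random walk, the factor is at least $3.5$.
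\end{abstract}

\section{Introduction}

A real-time trend should stay close to the data and should rarely announce a change of direction. The Smooth Sign Accuracy (SSA) approach (Wildi, 2024, 2026a,b) measures the second requirement by a holding time (HT). For an integrated series, this is the mean duration between turning points (TP) of the predictor. Wildi (2026c) minimizes the mean squared error (MSE) under an HT constraint. He calls the solution I-SSA, or the maximal monotone predictor, and the resulting curve the Accuracy-Smoothness (AS) frontier. At equal HT, I-SSA roughly halves the MSE of the concurrent filter of Hodrick and Prescott (1997), henceforth HP.

The optimality of I-SSA is established within linear filters. In unconstrained Gaussian prediction that restriction costs nothing. But neither MSE nor HT refers to linearity, and a count of TPs is not a quadratic functional. This leaves two questions open: which predictor is maximal monotone, and where does the frontier lie?

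We obtain three results. First, for a random walk with symmetric unimodal steps we solve the problem exactly, at every HT and over all causal predictors (Theorem \ref{exact}). The solution has the same TP dates for every smooth even convex loss, and the steps need not have any moments. Second, for I(1) processes with a Beveridge--Nelson decomposition the frontier obeys the universal law
\[
\text{MSE}\times\text{TP rate}\longrightarrow \sigma^2/18\qquad\text{as the TP rate tends to }0
\]
(Theorem \ref{universal}). Third, the corresponding constant for linear filters of Gaussian data is $\sigma^2/\pi$ (Theorem \ref{linear}). The gap is already large at short HTs. In the random-walk experiment of Wildi (2026c), the MSE is $3.39$ for concurrent HP and $1.51$ for I-SSA. The optimum at the same HT is about $0.23$.

The dating rule behind the solution is old. It is the filter rule of Alexander (1961), which alternates two CUSUM schemes (Page, 1954) and is used to date bull and bear markets (Lunde and Timmermann, 2004). The classical optimality of CUSUM concerns the detection of a change in distribution (Moustakides, 1986). Here no such change occurs and the objective is tracking. Piecewise monotone fitting with hindsight is studied by Demetriou and Powell (1991) and Minami (2019). \AA str\"om and Bernhardsson (2002) found a related constant-factor advantage of threshold rules when every adjustment is counted, whatever its direction.

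The closest earlier work is in singular control. The tracking of Brownian motion by a process of bounded variation is treated by Bene\v{s}, Shepp and Witsenhausen (1980) and Karatzas (1983), and costly switching between drifts by Dalang and Vinckenbosch (2014). Kruk (2023) charges a fixed cost for each reversal of a singular control and solves an infinite-horizon Brownian problem with quadratic cost in closed form. The quartic in our proof of Theorem \ref{universal} is a long-run average counterpart of that calculation, and we do not claim the Brownian picture as new. Our contributions are the exact solution in discrete time, the law for dependent data, and the sharp comparison with linear filters.

Discrete time brings a real obstacle. The walk jumps over boundaries, so the optimality equation is nonlocal, and for some symmetric step densities the drawdown trend is not optimal (Appendix \ref{disc}). The key step is to show that, under unimodality, the occupation law of the walk in an interval is stochastically monotone in the length of the interval. For this we differentiate with respect to that length, a device borrowed from radiative transfer (Chandrasekhar, 1950).

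Section \ref{crit} states the criterion. Section \ref{dd} introduces the drawdown trend and gives the main results, Section \ref{appl} applies them, and Section \ref{concl} concludes. The appendices contain a discussion, the I(2) case and the proofs.

\section{I-SSA and the Unrestricted Criterion}\label{crit}

Let the data $X_t$ be adapted to a filtration $(\mathcal F_t)_{t\ge0}$, which may include other series and random numbers. A \emph{predictor} is any adapted real sequence $Y_t$. Let $N_T$ be the number of sign changes in $\Delta Y_1,\dots,\Delta Y_T$ after zeros are deleted. For a loss function $\ell$, define
\[
r(Y)=\limsup_{T\to\infty}\frac{\E N_T}{T},\qquad \HT(Y)=\frac1{r(Y)},\qquad
L(Y)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\E\,\ell(X_t-Y_t).
\]
The unrestricted AS frontier is
\begin{equation}\label{frontier}
V^*(h)=\inf\{L(Y):\ \HT(Y)\ge h\}.
\end{equation}
Unless stated otherwise, $\ell(x)=x^2$. When a target $z_t$ is specified, it replaces $X_t$ in the definition of $L$. As in Wildi (2026c), any deterministic drift is assumed to have been removed.

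If $\Delta Y$ is a centered stationary Gaussian sequence with first-order autocorrelation $\rho_Y$, the classical zero-crossing formula gives
\begin{equation}\label{rice}
\HT(Y)=\pi/\arccos\rho_Y .
\end{equation}
I-SSA uses \eqref{rice} to turn the problem, restricted to linear filters of a given length, into a quadratic program. Outside that class we have to count TPs directly.

\section{The Drawdown Trend}\label{dd}

\subsection{Concept}

A rising trend can follow any upward move of the data at once without producing a TP. Only downward moves need to be resisted. A linear filter must respond to both kinds of move with the same weights, whereas the following rule treats them differently.

Fix a threshold $c>0$ and an offset $a\in[0,c/2]$. The state consists of a direction $s_t=\pm1$ and a running extreme $P_t$, with $s_0=1$ and $P_0=X_0$. At date $t\ge1$, put $d=s_{t-1}(P_{t-1}-X_t)$ and
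\begin{equation}\label{rule}
(s_t,P_t)=\begin{cases}
(s_{t-1},X_t)& d\le0\quad\text{(new extreme)},\\
(s_{t-1},P_{t-1})&0<d\le c,\\
(-s_{t-1},X_t)&d>c\quad\text{(switch)}.
\end{cases}
\end{equation}
The \emph{drawdown trend} is
\[
Y^{c,a}_t=P_t-s_ta .
\]
The drawdown $D_t=s_t(P_t-X_t)$ lies in $[0,c]$, and the signed error is $s_t(X_t-Y_t^{c,a})=a-D_t$. We always have $s_t\Delta Y^{c,a}_t\ge0$, and at a switch $s_t\Delta Y^{c,a}_t=d-2a>0$. So the numbers of TPs and of switches differ by at most one.

\subsection{Solution}

The exact solution requires the following assumption.
\begin{itemize}
\item[(RW)] Each step $\epsilon_t=\Delta X_t$ is independent of $\mathcal F_{t-1}$. The steps have a common even density $f$ that is nonincreasing on $(0,\infty)$.
\end{itemize}
This covers Gaussian, Student, Laplace and Cauchy steps. Let $S_n$ be a walk with step density $f$, started at $x$ under $\E_x$, and let $\tau_c$ be its exit time from $[0,c]$. Define
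\begin{equation}\label{green}
G_c\varphi(x)=\E_x\sum_{0\le n<\tau_c}\varphi(S_n),\qquad m(c)=G_c1(0),\qquad \mu_c(\varphi)=\frac{G_c\varphi(0)}{m(c)} .
\end{equation}
Thus $m(c)$ is the mean exit time from an endpoint, and $\mu_c$ is a probability law on $[0,c]$. For bounded $\varphi$, the function $v=G_c\varphi$ is the unique bounded solution of
\begin{equation}\label{fredholm}
v(x)=\varphi(x)+\int_0^cf(x-y)v(y)\,dy,\qquad 0\le x\le c .
\end{equation}
Given $h$, the threshold and the offset are obtained from
\begin{equation}\label{calib}
2m(c)^2=h,\qquad \int\ell'(a-x)\,\mu_c(dx)=0 .
\end{equation}
The loss enters only the second equation, so it has no effect on the switch dates.

\subsection{Main Theoretical Results}

\begin{Theorem}[Exact Frontier]\label{exact}
Assume (RW), and let $\ell\ge0$ be even, convex and continuously differentiable.
\begin{enumerate}
\item \textbf{Feasibility.} The function $h(c)=2m(c)^2$ increases strictly and continuously from $2$ to $\infty$. For each $c>0$, the second equation in \eqref{calib} has a root $a\in[0,c/2]$. The trend $Y^{c,a}$ has holding time $h(c)$ and loss $V(c)=\int\ell(a-x)\mu_c(dx)$.

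\item \textbf{Global Minimum.} There is a finite $\kappa=\kappa(c)\ge0$ such that, for every predictor and every $T$,
\begin{equation}\label{finiteT}
\frac1T\sum_{t<T}\E\,\ell(X_t-Y_t)+\kappa\,\frac{\E N_T}{T}\ \ge\ V(c)+\frac{\kappa}{h(c)}-\frac{2\kappa}{T}.
\end{equation}
In particular $V^*(h(c))=V(c)$.

\item \textbf{Maximal Monotonicity and Uniqueness.} Let $\ell$ be strictly convex. Then $L(Y)\le V(c)$ implies $\HT(Y)\le h(c)$. If $Y$ is optimal at $h(c)$ and $(X_t-Y_t,\epsilon_t)_{t\in\mathbb Z}$ is stationary, then $Y_t=P_t-s_ta$ for a pair $(s,P)$ that obeys \eqref{rule} almost surely.

\item \textbf{AS Dilemma.} Let $\ell(x)=x^2$ and $H(c)=\int_0^ch(y)\,dy$. Then
\begin{equation}\label{closed}
a=\frac12\Big(c-\frac{H(c)}{h(c)}\Big),\qquad
\kappa=\frac{H(c)^2}{2h(c)},\qquad
V(c)=\int_0^c\frac{H(y)^2\,h'(y)}{2h(y)^3}\,dy .
\end{equation}
\end{enumerate}
\end{Theorem}

The proofs of all results in this section are in Appendix \ref{proofs}. We next allow serial dependence and general targets.
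\begin{itemize}
\item[(BN)] $X_t=M_t+R_t$, where $M$ is an $(\mathcal F_t)$-martingale with stationary ergodic increments of variance $\sigma^2\in(0,\infty)$, and the variables $R_t^2$ are uniformly integrable. The target, which need not be adapted, satisfies $\sup_t\E(z_t-X_t)^2<\infty$.
\end{itemize}
This is the decomposition of Beveridge and Nelson (1981). For example, let $\Delta\tilde x_t=\sum_{j\ge0}\xi_je_{t-j}$, where $e_t$ is a square-integrable, stationary ergodic martingale difference sequence and $\sum j^{1/2}|\xi_j|<\infty$ (see Phillips and Solo, 1992). Let $z_t=\sum_{k\in\mathbb Z}\gamma_k\tilde x_{t+\delta-k}$ with $\sum|k|^{1/2}|\gamma_k|<\infty$. If $\sum\xi_j$ and $\sum\gamma_k$ are nonzero, then (BN) holds with $X_t=(\sum\gamma_k)\tilde x_t$. Forecasts at any fixed horizon, two-sided HP targets, skewness and conditional heteroscedasticity are all covered.

\begin{Theorem}[Universal Law]\label{universal}
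Under (BN) and squared error,
\[
\lim_{h\to\infty}\frac{V^*(h)}{h}=\frac{\sigma^2}{18}.
\]
The drawdown trend $Y^{c,c/3}$, computed from $X$ alone, attains this limit. As $c\to\infty$, its holding time is asymptotic to $c^2/\sigma^2$ and its MSE is asymptotic to $c^2/18$.
\end{Theorem}

For the comparison with linear filters, call the model \emph{Gaussian} if $\mathcal F_t$ is generated by independent standard normal vectors $e_u$, $u\le t$, if $\Delta M_t=\langle v,e_t\rangle$ with $|v|=\sigma$, and if $R_t$ is a square-summable causal moving average of the $e_u$. A \emph{linear predictor} is one of the form
\begin{equation}\label{lin}
Y_t=M_t-\sum_{k\ge0}\langle w_k,e_{t-k}\rangle,\qquad \sum_{k\ge0}|w_k|^2<\infty .
\end{equation}
This class contains the causal filters of every length that satisfy the cointegration constraint of I-SSA. Let $V_{\rm lin}(h)$ be the infimum \eqref{frontier} over this class.

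\begin{Theorem}[Linear Frontier]\label{linear}
In a Gaussian model with target $M_t$, for every $h>2$,
\[
V_{\rm lin}(h)=\sigma^2\Big(\frac1{\sin(\pi/h)}-1\Big).
\]
Put $\rho=\cos(\pi/h)$ and $q=(1-\sin(\pi/h))/\rho$. The unique minimizer is the recursive filter
\begin{equation}\label{ar2}
Y_t=\rho(1+q)Y_{t-1}-qY_{t-2}+(1-\rho)(1+q)M_t .
\end{equation}
\end{Theorem}

For a random walk, \eqref{ar2} is the I-SSA trend without a length restriction. Together, the three theorems measure what linearity costs.

\begin{Corollary}\label{gap}
\begin{enumerate}
\item In every Gaussian model, and for every target allowed by (BN),
\[
\lim_{h\to\infty}V_{\rm lin}(h)/V^*(h)=18/\pi .
\]
\item For the Gaussian random walk with target $X_t$ and every $h>2$,
\[
V^*(h)<V_{\rm lin}(h)\qquad\text{and}\qquad \frac h{18}-\frac12\le\frac{V^*(h)}{\sigma^2}\le\frac h{18}.
\]
\end{enumerate}
\end{Corollary}

\section{Applications}\label{appl}

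\subsection{Random-Walk Benchmarks}

Table \ref{tab} revisits the nowcasting experiment of Wildi (2026c), with standard normal steps. Theorem \ref{linear} agrees with his simulated I-SSA values. The drawdown trend lowers them by factors of about $7.3$ and $6.6$, using $(c,a)\approx(1.2,0.23)$ and $(1.6,0.35)$.

\begin{table}[ht]\centering
\begin{tabular}{lcccccc}\toprule
Benchmark & $h$ & Benchmark MSE & I-SSA MSE & $V_{\rm lin}(h)$ & Bound $h/18$ & $V^*(h)$\\\midrule
Boosted HP & 5.633 & 1.628 & 0.889 & 0.889 & 0.313 & 0.122\\
HP & 7.651 & 3.394 & 1.507 & 1.505 & 0.425 & 0.227\\\bottomrule
\end{tabular}
\caption{One-sided trends at equal HT. The first three numerical columns are from Wildi (2026c). The last column is a numerical approximation, obtained from \eqref{fredholm} by four-point Gauss--Legendre quadrature.}\label{tab}
\end{table}

For the two-sided HP filter, the same source reports $h=59.51$ and an MSE of $5.95$. By Corollary \ref{gap}, the drawdown trend with this HT has an MSE below $3.31$, although it uses no future data.

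For Laplace steps the frontier is elementary. With $f(x)=e^{-|x|}/2$, overshoots are standard exponential. Optional stopping shows that the walk started at $0$ leaves $[0,c]$ upwards with probability $1/(c+2)$. Lemma \ref{ladder} below then gives $h(c)=(c+2)^2/2$, and \eqref{closed} yields
\[
\frac{V^*(h)}{\sigma^2}=\frac h{18}-\frac12+\frac{8}{9\sqrt{2h}}-\frac{2}{9h^2}.
\]

\subsection{Stochastic Trends of Dependent Series}

For a square-integrable target, put $\hat z_t=\E[z_t\mid\mathcal F_t]$. Every predictor satisfies
\[
\E(z_t-Y_t)^2=\E(z_t-\hat z_t)^2+\E(\hat z_t-Y_t)^2 .
\]
Theorem \ref{exact} therefore gives the exact optimum whenever $\hat z$ satisfies (RW). This holds for the Beveridge--Nelson trend of any Gaussian model, univariate or multivariate. It also holds for a latent random-walk component of a Gaussian state-space model in steady state, since its filtered value is a Gaussian martingale with stationary increments. In these cases the optimal procedure at every HT is to compute the usual linear estimate and apply \eqref{rule} to it.

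\section{Conclusion}\label{concl}

For symmetric unimodal random walks, the maximal monotone predictor is the drawdown trend. For general I(1) data, the same rule is asymptotically efficient, and the slope of the AS frontier depends only on the long-run variance. On Gaussian data at long holding times, the best linear filter needs $18/\pi$ times as many TPs to reach the same accuracy.

We have not determined the exact frontier at finite HT when the increments of $\hat z$ are dependent. The sharp constants for two-sided smoothers and for I(2) data also remain open.

\appendix
\section{Discussion of the Theoretical Results}\label{disc}

\textbf{Flat stretches.} The drawdown trend is often constant, but its advantage does not come from the treatment of zeros in $N_T$. Let $k_t\ge1$ be the age of the current phase, with $k_t=1$ at a switch. Adding $\eta s_t(1-2^{-k_t})$ to $Y^{c,a}_t$ makes every increment nonzero, preserves the HT and moves the trend by less than $\eta$. So $V^*$ in Theorems \ref{exact} and \ref{universal} has the stated values even if zero increments are forbidden. The trend does jump at its TPs. It is optimal for smoothness as measured by the HT, and we make no claim about curvature.

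\medskip\noindent
\textbf{Unimodality cannot be dropped.} Let $f$ be uniform on $\{1\le|x|\le1.1\}$ and $\ell(x)=x^2$. The formulas for the HT, for $a$ and for $V$ use only the symmetry of $f$. They show that the curve $(1/h(c),V(c))$, $1<c<1.1$, has slope $-H^2/(2h)$. Since $h=2$ on $[0,1]$, we have $H^2/(2h)=1$ at $c=1$. At $c=1.1$ we have $3/2\le m\le2$, because a positive first step stays in the interval and later steps must alternate in sign. Hence $H^2/(2h)\le2.8^2/9<1$ there, and the curve is not convex. A coin toss at date $0$ between two thresholds then beats some intermediate threshold at the same TP rate.

\section{I(2): Minimal Inflection}\label{i2}

For I(2) data, I-SSA constrains inflection points, that is, it constrains $\HT(\Delta Y)$. Linear filters are inefficient here as well.

\begin{Proposition}
Let $\Delta^2X_t=\epsilon_t$ be independent standard normal. For all sufficiently large $h$, some causal predictor with $\HT(\Delta Y)=h$ has MSE at most $0.02\,h^3$. Every predictor $Y_t=X_t-\sum_{k\ge0}w_k\epsilon_{t-k}$ with $\sum w_k^2<\infty$ and $\HT(\Delta Y)\ge h$ has MSE at least $0.07\,h^3$.
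\end{Proposition}

\begin{proof}
\textbf{Part 1: Linear predictors.} Set $w_k=k+1$ for $k<0$, and let $v,\beta,\gamma$ be the first three backward differences of $w$. Then $\Delta^2Y_t=-\sum_{k\ge0}\beta_k\epsilon_{t-k}$. With inner products taken over $k\ge0$, let $W,A,B,C$ be the squared norms of $w,v,\beta,\gamma$. The MSE is $W$. By \eqref{rice}, the constraint gives $C\le2(1-\cos\omega)B\le\omega^2B$, where $\omega=\pi/h$. Summation by parts gives
\begin{align*}
2\langle v,w\rangle&=A,&2\langle\beta,v\rangle&=B-1,&2\langle\gamma,\beta\rangle&=C,\\
2\langle\beta,w\rangle&=B-1-2A,&2\langle\gamma,v\rangle&=C-2B,&2\langle\gamma,w\rangle&=1-3B+C .
\end{align*}
Fix $x>1/2$ and $y>x^2/2$. Expanding $\|\gamma+\lambda\beta+x\lambda^2v+y\lambda^3w\|^2\ge0$ yields
\[
y^2\lambda^6W\ge(x-y+O(\lambda))\lambda^3+(2y-x^2+O(\lambda))\lambda^4A+(2x-1+O(\lambda))\lambda^2B-(1+O(\lambda))C,
\]
with error terms that do not depend on $w$. Take $\lambda=(1+\eta)\omega/\sqrt{2x-1}$ with $\eta>0$. For large $h$, the last three terms have a nonnegative sum. Choose $x=5/6$, and then let $y\downarrow25/72$ and $\eta\downarrow0$. Uniformly in $w$,
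\[
\liminf_{h\to\infty}W/h^3\ge4.032\,(2/3)^{3/2}\pi^{-3}>0.07 .
\]

\textbf{Part 2: A nonlinear predictor.} Let $\hat S$ be the drawdown trend of the random walk $S=\Delta X$, with parameters $(c,c/3)$ and direction $s$. Choose $c$ so that $h(c)=h$. Then $h\sim c^2$ by Theorem \ref{universal}. Set $Y_0=X_0$ and
\[
\Delta Y_t=\hat S_{t-1}+s_{t-1}J_t,\qquad J_t=\mathbf 1\{s_t\ne s_{t-1}\}\,\big[s_{t-1}(X_t-Y_{t-1}-\hat S_{t-1})\big]^+ .
\]
The correction $J_t$ only prolongs the last move of a phase, so $\HT(\Delta Y)=h$.

Consider a phase that starts at date $t$, with direction $s$ and length $\tau$. Put $\zeta=s(X_t-Y_t)$ and $I_k=\sum_{i=1}^ks(S_{t+i}-\hat S_{t+i-1})$. The signed error at date $t+k$, $k<\tau$, is $\zeta+I_k$. The next phase starts with the value $(\zeta+I_\tau)^-$. By induction $\zeta\ge0$, so this value is at most $I_\tau^-$. The paths $(I_k)_{k\le\tau}$ of successive phases are independent and identically distributed. Provided $\E\sum_{k<\tau}I_k\ge0$, conditioning at the start of each phase and applying the renewal theorem gives
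\begin{equation}\label{i2bound}
\text{MSE}\le\E I_\tau^2+2\,\E I_\tau^-\,\frac{\E\sum_{k<\tau}I_k}{\E\tau}+\frac{\E\sum_{k<\tau}I_k^2}{\E\tau}.
\end{equation}
Now $I_k=\sum_{i<k}(c/3-D_{t+i})+s(S_{t+k}-S_t)$. By Donsker's theorem, $D/c$ on the time scale $c^2$ converges to reflected Brownian motion $\mathsf D$, run from $0$ until the time $\mathsf T$ at which it hits $1$. Also $I/c^3$ converges to $\mathsf I_u=\int_0^ue(\mathsf D)$, where $e(x)=1/3-x$. All moments converge, since $|c/3-D|\le c$ and $\tau/c^2$ has uniformly exponential tails.

Let $\mathsf G\varphi$ denote the solution of $g''/2=-\varphi$ with $g'(0)=g(1)=0$. Then
\[
\mathsf G1=1-x^2,\qquad \mathsf Ge=\frac{x^3-x^2}3,\qquad
\chi:=\mathsf G(e\,\mathsf G1)=\frac2{45}-\frac{x^2}3+\frac{x^3}3+\frac{x^4}{18}-\frac{x^5}{10},
\]
and $\mathsf G\varphi(0)=\int_0^12(1-x)\varphi(x)\,dx$. The Markov property gives $\E\mathsf T=1$, $\E\mathsf I_{\mathsf T}=0$ and
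\[
\E\mathsf I_{\mathsf T}^2=2\mathsf G(e\,\mathsf Ge)(0)=\tfrac1{135},\qquad
\E\!\int_0^{\mathsf T}\!\mathsf I=\chi(0)=\tfrac2{45},\qquad
\E\!\int_0^{\mathsf T}\!\mathsf I^2=2\mathsf G(e\chi)(0)=\tfrac{97}{11340}.
\]
In particular the proviso holds for large $c$, and $2\E\mathsf I_{\mathsf T}^-=\E|\mathsf I_{\mathsf T}|\le135^{-1/2}$. By \eqref{i2bound},
\[
\limsup_{h\to\infty}\frac{\text{MSE}}{h^3}\le\frac1{135}+\frac{2}{45\sqrt{135}}+\frac{97}{11340}<0.02 .\qedhere
\]
\end{proof}

\section{Proofs}\label{proofs}

\subsection{Two Lemmas on the Walk in an Interval}

Write $\nu_c(\varphi)=G_c\varphi(0)$ and $\check\nu_c(\varphi)=G_c\varphi(c)$. By symmetry, $\check\nu_c$ is the image of $\nu_c$ under $x\mapsto c-x$, and both have mass $m(c)$. Put
\[
\check\mu_c=\check\nu_c/m(c),\qquad A_c=G_c1,\qquad \Phi(c)=\check\nu_c(f),\qquad p(c)=\Pr\nolimits_0(S_{\tau_c}>c).
\]
For some $n$ we have $\Pr(|\epsilon_1+\dots+\epsilon_n|>c)>0$. Hence $\tau_c$ has geometric tails, uniformly in the starting point.

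Call $n\ge0$ a \emph{record time} if $S_n>S_k$ for all $k<n$. After a record at height $z$, the walk remains in $[0,z]$ until it sets a new record or becomes negative. The strong Markov property therefore gives
\begin{equation}\label{records}
G_c\varphi(x)=\E_x\sum_{\substack{n<\tau_c\\ n\text{ a record time}}}\check\nu_{S_n}(\varphi).
\end{equation}

\begin{Lemma}\label{ladder}
For any even density $f$ and any bounded $\varphi$,
\begin{equation}\label{star}
\nu_c(\varphi)=\varphi(0)+\int_0^c\Phi(z)\,\check\nu_z(\varphi)\,dz .
\end{equation}
Moreover, $m'=\Phi m$ almost everywhere and $p(c)m(c)=1/2$.
\end{Lemma}

\begin{proof}
Start the walk at $0$. On the event that $n\ge1$ is a record time and the walk has not yet been negative, the density of $S_n$ at $z$ is $\E_0[f(z-S_{n-1});\tau_z>n-1]$. Summing over $n$ gives $\nu_z(f(z-\cdot))=\Phi(z)$. So \eqref{star} is the case $x=0$ of \eqref{records}. Taking $\varphi=1$ shows that $m$ is absolutely continuous, with $m'=\Phi m$ and $m(0)=1$.

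Next consider the maximum of the walk before it first becomes negative. It equals $0$ with probability $1/2$. By symmetry, a record at height $z$ is the last one before that time with probability $p(z)$. Hence
\[
1-p(c)=\tfrac12+\int_0^c\Phi(z)p(z)\,dz .
\]
Thus $p'=-\Phi p$, and $pm$ is constant with value $1/2$.
\end{proof}

\begin{Lemma}\label{mono}
Under (RW),
\begin{equation}\label{Aid}
A_c(y)=m(c)\big(\nu_c[0,y]-\check\nu_c[0,y]\big),\qquad0\le y<c .
\end{equation}
In particular, $\mu_c$ is stochastically smaller than $\check\mu_c$. Furthermore, $\check\mu_c$ is stochastically increasing in $c$.
\end{Lemma}

\begin{proof}
\textbf{Step 1: Smoothing.} Convolving $f$ with a centered normal density preserves symmetry and unimodality (Wintner, 1938). As the normal variance tends to zero, the law of any finite number of steps converges in total variation, and the geometric tail bound on $\tau_c$ is uniform. Hence $G_c\varphi(x)$ converges for every bounded $\varphi$. We may therefore assume that $f$ is $C^1$, with $f$ and $f'$ bounded.

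Then $\Phi$ is locally bounded. By \eqref{star}, $\nu_c$ is continuous in total variation, so $\Phi$ is continuous. By symmetry of the kernel, $\nu_c=\delta_0+G_cf(x)\,dx$.

\textbf{Step 2: The identity.} Differentiate \eqref{fredholm} for $A_c$, integrate by parts, and use $A_c(0)=A_c(c)=m(c)$. This gives
\[
A_c'(y)=m(c)\big(f(y)-f(c-y)\big)+\int_0^cf(y-x)A_c'(x)\,dx .
\]
Thus $A_c'(y)=m(c)\big(G_cf(y)-G_cf(c-y)\big)$. Integrating from $0$ proves \eqref{Aid}. The first ordering follows from $A_c\ge0$.

\textbf{Step 3: Differentiation in $c$.} For $\varphi\in C^1$, put $J_\varphi(c)=\check\mu_c(\varphi)$, and let $K=J_f=\Phi/m$. Applying \eqref{star} to $\varphi(c-\cdot)$ and differentiating gives
\[
\frac{d}{dc}\check\nu_c(\varphi)=\check\nu_c(\varphi')+\Phi(c)\nu_c(\varphi).
\]
So $J_\varphi$ is $C^1$, and $mJ_\varphi'=\check\nu_c(\varphi')+\Phi\,(\nu_c(\varphi)-\check\nu_c(\varphi))$. By \eqref{Aid} and integration by parts, the last term equals $-K(c)\int_0^c\varphi'A_c$. Since $A_c(c-x)=A_c(x)$, we obtain
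\begin{equation}\label{deriv}
m(c)J_\varphi'(c)=\varphi'(c)+\int_0^c\varphi'(c-x)\,W_c(x)\,dx,\qquad W_c:=G_cf-K(c)A_c .
\end{equation}
By \eqref{records},
\begin{equation}\label{W}
W_c(x)=\E_x\sum_{\substack{n<\tau_c\\ n\text{ a record time}}}m(S_n)\big(K(S_n)-K(c)\big).
\end{equation}

\textbf{Step 4: Monotonicity.} Let $k(c)=\int_0^c\max(K',0)$. For $z\le c$ we have $K(z)-K(c)\ge-k(c)$. Hence \eqref{W}, together with \eqref{records} for $\varphi=1$, gives $W_c\ge-k(c)A_c$. Now take $\varphi=f$ in \eqref{deriv}. Since $f'\le0$ on $[0,\infty)$,
\[
m(c)K'(c)\le k(c)\,\|f'\|_\infty\int_0^cA_c(x)\,dx .
\]
On each bounded interval, therefore, $k'\le Ck$ for some constant $C$. As $k(0)=0$, Gronwall's inequality gives $k\equiv0$. Thus $K$ is nonincreasing, and $W_c\ge0$ by \eqref{W}. Finally, \eqref{deriv} shows that $J_\varphi'\ge0$ for every nondecreasing $\varphi\in C^1$. This is the second ordering.
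\end{proof}

\subsection{Proofs of the Main Results}

For an arbitrary predictor, let $s_t$ be the sign of its most recent nonzero increment, or $+1$ if there is none. Then $s$ is adapted and $s_t\Delta Y_t\ge0$. Up to date $T$, the sequence $s$ changes at most $N_T+1$ times.

\medskip\noindent\textbf{Theorem \ref{exact}}
\begin{proof}
\textbf{Part 1: Feasibility.} Since $f>0$ near zero, $\Phi(z)>0$ for all $z>0$. By Lemma \ref{ladder}, $m$ is continuous and strictly increasing. A symmetric walk becomes negative almost surely, so $p(c)\to0$ and $m(c)\to\infty$.

The function $a\mapsto\int\ell'(a-x)\mu_c(dx)$ is continuous and is nonpositive at $a=0$. To evaluate it at $c/2$, put $\varphi(x)=\ell'(c/2-x)$, which is nonincreasing. Lemma \ref{mono} gives $\mu_c(\varphi)\ge\check\mu_c(\varphi)=-\mu_c(\varphi)$. So the value at $c/2$ is nonnegative, and a root exists in $[0,c/2]$.

Under \eqref{rule}, the variables $-s_{t-1}\epsilon_t$ are independent with density $f$. Hence $D$ consists of independent cycles, each distributed as $(S_n)_{n<\tau_c}$ started at $0$. A cycle has mean length $m(c)$ and ends in a switch with probability $p(c)$. By the renewal-reward theorem, the TP rate is $p/m=1/(2m^2)$ and the loss is $V(c)$.

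\medskip
\textbf{Part 2: Global Minimum.} Put $b=c-a$ and $\varphi(y)=\ell'(y-b)$. Define
\[
w(z)=-G_c\varphi(z+b)\quad\text{for }-b\le z\le a,\qquad w(z)=0\quad\text{otherwise}.
\]
By \eqref{calib}, $\check\mu_c(\varphi)=0$, so $w(a)=0$. As $\varphi$ is nondecreasing, Lemma \ref{mono} gives $\check\mu_y(\varphi)\le0$ for $y\le c$. Then \eqref{records} shows that $w\ge0$. Set
\[
u(z)=\int_z^\infty w,\qquad \kappa=\int w,\qquad U=\ell+f*u .
\]
The function $u$ is nonincreasing. It equals $\kappa$ on $(-\infty,-b]$ and $0$ on $[a,\infty)$. The function $U$ is $C^1$, with $U'=\ell'-f*w$. We examine $U'$ on three ranges.
\begin{itemize}
\item On $[-b,a]$, equation \eqref{fredholm} gives $U'=-w$.
\item On $[a,\infty)$, $\ell'$ is nondecreasing, and $f*w$ is nonincreasing by unimodality. So $U'\ge U'(a)=0$.
\item On $(-\infty,-b]$, we have $U'\le\ell'\le0$.
\end{itemize}
With $g=U(a)$, it follows that
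\begin{equation}\label{bellman}
\ell(z)+(f*u)(z)\ge g+u(z)\quad\text{for all }z,\qquad\text{with equality on }[-b,a].
\end{equation}

Take any predictor. Put $Z_t=s_t(X_t-Y_t)$ and $\tilde Z_{t+1}=Z_t+s_t\epsilon_{t+1}$. If $s_{t+1}=s_t$, then $Z_{t+1}\le\tilde Z_{t+1}$. Since $u$ is nonincreasing with values in $[0,\kappa]$, in all cases
\begin{equation}\label{step}
u(Z_{t+1})+\kappa\mathbf 1\{s_{t+1}\ne s_t\}\ge u(\tilde Z_{t+1}).
\end{equation}
By (RW), $\E[u(\tilde Z_{t+1})\mid\mathcal F_t]=(f*u)(Z_t)$. Take expectations in \eqref{step}, apply \eqref{bellman}, and sum over $t<T$:
\[
\sum_{t<T}\E\,\ell(Z_t)+\kappa(\E N_T+1)\ge gT-\kappa .
\]
For the drawdown trend, with its own direction $s$, we have $Z_t\in[-b,a]$. Without a switch, $Z_{t+1}=\min(\tilde Z_{t+1},a)$. At a switch, $\tilde Z_{t+1}<-b$ and $Z_{t+1}=a$. So \eqref{bellman} and \eqref{step} are equalities at every date, which gives $g=V(c)+\kappa/h(c)$. This proves \eqref{finiteT}. Letting $T\to\infty$ gives
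\begin{equation}\label{lagr}
L(Y)+\kappa\,r(Y)\ge V(c)+\kappa/h(c),
\end{equation}
and hence $V^*(h(c))=V(c)$.

\medskip
\textbf{Part 3: Maximal Monotonicity and Uniqueness.} Now $\varphi$ is strictly increasing. For $y<c$, the laws $\check\mu_y$ and $\check\mu_c$ are ordered, and they differ because only the second has an atom at $c$. Thus $\check\mu_y(\varphi)<0$. The term $n=0$ of \eqref{records} then shows that $w>0$ on $[-b,a)$. In particular $\kappa>0$, and the first claim follows from \eqref{lagr}.

Outside $[-b,a]$, the inequalities for $U'$ are now strict, and so is \eqref{bellman}. For a stationary optimal predictor, \eqref{lagr} is an equality. Therefore \eqref{bellman} at $Z_t$ and \eqref{step} are almost surely equalities. The first gives $Z_t\in[-b,a]$, where $u$ is strictly decreasing. The second then leaves two possibilities:
\begin{itemize}
\item $s_{t+1}=s_t$, $\tilde Z_{t+1}\ge-b$ and $Z_{t+1}=\min(\tilde Z_{t+1},a)$;
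\item $s_{t+1}\ne s_t$, $\tilde Z_{t+1}\le-b$ and $Z_{t+1}=a$.
\end{itemize}
The event $\tilde Z_{t+1}=-b$ has probability zero. With $P_t=Y_t+s_ta$, this is \eqref{rule}.

\medskip
\textbf{Part 4: AS Dilemma.} For squared error, $a$ and $V$ are the mean and variance of $\mu_c$. By Lemma \ref{ladder},
\[
\frac d{dc}\mu_c(\psi)=\Phi\,\big(\check\mu_c(\psi)-\mu_c(\psi)\big),\qquad h'=2\Phi h .
\]
Taking $\psi=x$ and $\psi=x^2$ gives $a'=\Phi(c-2a)$ and $V'=\Phi(c-2a)^2$. Hence $(h(c-2a))'=h$, that is, $c-2a=H/h$. This yields the formulas for $a$ and $V$.

By symmetry of the kernel and of $A_c$,
\[
\kappa=\int_0^c2(b-y)A_c(y)\,dy=(c-2a)\int_0^cA_c(y)\,dy .
\]
By \eqref{Aid}, the last integral equals $m^2(c-2a)=H/2$. So $\kappa=H^2/(2h)$.
\end{proof}

\noindent\textbf{Theorem \ref{universal}}
\begin{proof}
Take $\sigma=1$. By Minkowski's inequality, replacing the target by $X_t$ or by $M_t$ changes the root MSE of any predictor by at most a fixed constant. We may therefore use either one.

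\medskip
\textbf{Part 1: A block expansion.} Fix $n$ and put
\[
\eta_t=M_{t+n}-M_t,\qquad \beta_n=\E\Big|\frac1n\sum_{k=1}^n(\Delta M_k)^2-1\Big| .
\]
The ergodic theorem gives $\beta_n\to0$. Also $\E[\eta_t\mid\mathcal F_t]=0$ and $\E|\E[\eta_t^2\mid\mathcal F_t]-n|\le n\beta_n$. Let $\psi$ be bounded, with three bounded derivatives. For any $\mathcal F_t$-measurable variable $\zeta$ and sign $s$, Taylor's formula gives
\begin{equation}\label{taylor}
\E\psi(\zeta+s\eta_t/\lambda)-\E\psi(\zeta)=\frac n{\lambda^2}\Big(\tfrac12\E\psi''(\zeta)+O(\beta_n)+o(1)\Big).
\end{equation}
The constant in $O(\beta_n)$ depends only on $\psi$. The term $o(1)$ vanishes as $\lambda\to\infty$ for fixed $n$ and $\psi$, uniformly in $t$, $\zeta$ and $s$. Indeed, the remainder is at most $C\lambda^{-2}\eta_t^2\min(1,|\eta_t|/\lambda)$, and the law of $\eta_t$ does not depend on $t$.

\medskip
\textbf{Part 2: Lower bound.} Define
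\begin{equation}\label{quartic}
u_0(z)=\int_z^\infty\tfrac23(1-y)^2(y+2)\,\mathbf 1_{[-2,1]}(y)\,dy .
\end{equation}
This function decreases from $9/2$ to $0$, and $u_0'$ is Lipschitz. We have $u_0''/2=1-z^2$ on $(-2,1)$ and $u_0''=0$ outside $[-2,1]$. Hence $u_0''/2\ge1-z^2$ almost everywhere. Convolve $u_0$ with a smooth, even, compactly supported density of variance $\theta$. The result $\psi$ is nonincreasing, takes values in $[0,9/2]$, and satisfies $\psi''(z)/2\ge1-\theta-z^2$.

Let $\HT(Y)\ge h$ and $Z_t=s_t(M_t-Y_t)$. Let $k_t$ be the number of changes of $s$ at the dates $t+1,\dots,t+n$. If $k_t=0$, then $Z_{t+n}\le Z_t+s_t\eta_t$. So in all cases
\[
\psi(Z_{t+n}/\lambda)+\tfrac92k_t\ge\psi\big((Z_t+s_t\eta_t)/\lambda\big).
\]
Apply \eqref{taylor}, average over $t<T$, and use $\sum_{t<T}k_t\le n(N_{T+n}+1)$. Letting $T\to\infty$ gives
\[
\frac{L(Y)}{\lambda^2}+\frac{9\lambda^2}{2h}\ge1-\theta-O(\beta_n)-o(1).
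\]
Choose $\lambda^2=h/9$. Let $h\to\infty$, then $n\to\infty$, then $\theta\to0$. This gives $\liminf V^*(h)/h\ge1/18$.

\medskip
\textbf{Part 3: Attainment.} Let $(s,P,D)$ now belong to $Y^{c,c/3}$, and put
\[
d_t=\frac{s_t(P_t-M_t)}c=\frac{D_t+s_tR_t}c,\qquad
\tilde d_t=d_t-\frac{s_t\eta_t}c=\frac{s_t(P_t-M_{t+n})}c .
\]
Let $Q$ be a polynomial with $Q(0)=0$ and $Q'(0)<0$, and let $0\le\gamma<Q(1)$. Choose a smooth compactly supported $\psi$ that equals $Q$ on $[-1,2]$. Choose $\theta\in(0,1/2)$ so small that $\psi$ decreases on $[-\theta,\theta]$, and $\psi(x)\ge\psi(y)+\gamma$ whenever $|x-1|\le\theta$ and $|y|\le\theta$.

Call the block $[t,t+n]$ \emph{calm} if all its values of $X$ and $M$ lie in one interval $I$ of length $\theta c$. By uniform integrability of the squares, a block fails to be calm with probability $o(c^{-2})$, uniformly in $t$. We claim that on a calm block
\begin{equation}\label{calm}
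\psi(d_{t+n})+\gamma k_t\le\psi(\tilde d_t).
\end{equation}
By symmetry, assume $s_t=1$. Once $P$ lies in $I$, it stays there for the rest of the block and no further switch can occur. There are three cases.
\begin{itemize}
\item The block contains no new extreme and no switch. Then $d_{t+n}=\tilde d_t$ and $k_t=0$.
\item The first such event is a new extreme at date $j$. Then $X_t\le P_t\le X_j$, so $P_t\in I$. Hence $k_t=0$ and $-\theta\le\tilde d_t\le d_{t+n}\le\theta$.
\item The first such event is a switch at date $j$. Then $X_j<P_t-c\le X_t$, so $P_t-c\in I$ and $|\tilde d_t-1|\le\theta$. Also $P_j\in I$, so $k_t=1$ and $|d_{t+n}|\le\theta$.
\end{itemize}
In each case \eqref{calm} follows from the choice of $\theta$.

On the remaining blocks, both sides of \eqref{calm} are bounded independently of $c$. Moreover, $\E\psi''(d_t)=\E Q''(D_t/c)+O(1/c)$. Taking expectations, applying \eqref{taylor} with $\lambda=c$, and averaging gives
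\begin{equation}\label{upper}
\limsup_{T\to\infty}\Big(\gamma c^2\,\frac{\E N_T}T-\frac1{2T}\sum_{t<T}\E Q''(D_t/c)\Big)\le O(\beta_n)+o(1).
\end{equation}
We use this twice, with a small $\delta>0$. First take $Q=x^2-\delta x$ and $\gamma=1-2\delta$. Letting $c\to\infty$, then $n\to\infty$, then $\delta\to0$ gives
\[
\limsup_{c\to\infty}c^2\,r(Y^{c,c/3})\le1 .
\]
Next take $\gamma=0$ and
\[
Q=-\frac{x^2}{18}+\frac{2x^3}9-\frac{x^4}6+\delta\Big(x^2-\frac x2\Big).
\]
Here $Q(1)=\delta/2$ and $Q''/2=1/18+\delta-(x-1/3)^2$. Since $(X_t-Y_t^{c,c/3})^2=(D_t-c/3)^2$, the same limits give
\[
\limsup_{c\to\infty}c^{-2}L(Y^{c,c/3})\le1/18 .
\]
By Part 2, both bounds are attained as limits. Taking $c=(1+\delta)\sqrt h$ and letting $\delta\to0$ gives $\limsup V^*(h)/h\le1/18$.
\end{proof}

\noindent\textbf{Theorem \ref{linear}}
\begin{proof}
Take $\sigma=1$. In \eqref{lin}, put $w_{-1}=w_{-2}=v$ and $b_k=w_{k-1}-w_k$. Then $b_{-1}=0$ and $\Delta Y_t=\sum_{k\ge0}\langle b_k,e_{t-k}\rangle$. With all sums over $k\ge0$, let
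\[
W=\sum|w_k|^2,\qquad B_0=\sum|b_k|^2,\qquad B_1=\sum\langle b_k,b_{k-1}\rangle .
\]
The MSE is $W$, and $B_0>0$ because $\sum b_k=v$. By \eqref{rice}, the HT constraint reads $B_1\ge\rho B_0$. Telescoping $|w_{k-1}|^2-|w_k|^2$ gives
\[
2\sum\langle w_{k-1},b_k\rangle=1+B_0,\qquad 2\sum\langle w_k,b_k\rangle=1-B_0 .
\]
Put $\alpha=(1-\rho)(1+q)$. From $1+q^2=2q/\rho$ we get
\[
1+q^2-\alpha(1+q)=2q\rho,\qquad \frac{1-q}\alpha=\frac1{\sin(\pi/h)} .
\]
Expanding the square and substituting these identities yields
\begin{equation}\label{sos}
\sum|\alpha w_{k-1}-b_k+qb_{k-1}|^2+2q(B_1-\rho B_0)=\alpha^2\Big(W+1-\frac1{\sin(\pi/h)}\Big).
\end{equation}
Under the constraint, both terms on the left are nonnegative. This proves the lower bound.

The first term vanishes exactly when $w_k=\rho(1+q)w_{k-1}-qw_{k-2}$ for all $k\ge0$. This recursion determines $w$ and corresponds to \eqref{ar2}. Its characteristic roots are complex with modulus $\sqrt q<1$, because $\rho^2(1+q)^2=2q\rho(1+\rho)<4q$. So $w$ is square-summable, and $\Delta Y$ is a stationary AR(2) process. The first Yule--Walker equation gives it the autocorrelation $\rho(1+q)/(1+q)=\rho$. Hence the second term in \eqref{sos} vanishes too.
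\end{proof}

\noindent\textbf{Corollary \ref{gap}}
\begin{proof}
Theorem \ref{linear} and Minkowski's inequality give $V_{\rm lin}(h)\sim\sigma^2h/\pi$ for every target allowed by (BN). With Theorem \ref{universal}, this proves the first assertion.

For the second, take $\sigma=1$. The error of \eqref{ar2} is stationary and unbounded, whereas the error of a drawdown trend is bounded. By Assertion 3 of Theorem \ref{exact}, the filter \eqref{ar2} is not optimal, so $V^*(h)<V_{\rm lin}(h)$.

For the lower bound, let $u(z)=\lambda^4u_0(z/\lambda)$, with $u_0$ from \eqref{quartic}. Then $u''\ge2(\lambda^2-z^2)$ almost everywhere, and so
\[
\E u(z+\epsilon)-u(z)=\E\int_0^1(1-y)\,\epsilon^2u''(z+y\epsilon)\,dy\ge\lambda^2-z^2-\tfrac12 .
\]
Summing \eqref{step} with this $u$ and $\kappa=9\lambda^4/2$ gives $V^*(h)+9\lambda^4/(2h)\ge\lambda^2-1/2$. Now take $\lambda^2=h/9$.

For the upper bound, take a Gaussian walk with step variance $1/n$ and its optimal drawdown trend at holding time $nh$. This trend has MSE $V^*(nh)/n$. Keep only every $n$th date. The sampled walk satisfies (RW) for the sampled filtration, with unit step variance. Sampling creates no TPs, so the sampled trend has HT at least $h$. Its MSE is unchanged, because the cycles of $D$ are aperiodic and hence $\E(a-D_t)^2$ converges. By Theorem \ref{exact}, $V^*$ does not depend on the filtration. Therefore $V^*(h)\le V^*(nh)/n$, and the right side tends to $h/18$ by Theorem \ref{universal}.
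\end{proof}

\end{document}
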